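# Breakdown of the Tracy–Widom law for the pseudo-critical temperature of the Sherrington–Kirkpatrick spin glass at order $N^{1/6}$ of the Plefka expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellana and Zarinelli define a pseudo-critical temperature of the Sherrington–Kirkpatrick model by minimizing the lowest eigenvalue of the inverse susceptibility matrix. They argue that it has Tracy–Widom fluctuations of size $N^{-2/3}$ to all orders of the Plefka expansion. We find the order at which this law breaks down. For Gaussian couplings and zero field, we keep every diagram up to an order $2\le L\le N^{1/5-\delta}$ and minimize over $0\le\beta\le1+1/L$. In this range we prove that the fluctuations are Tracy–Widom if and only if $L=o(N^{1/6})$. For $L\gg N^{1/6}$ they are Gaussian, of the larger size $L^2/N$. At the threshold the limit is an explicit convolution of the two laws.

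## I. Introduction

A finite spin glass has no sharp transition, so a critical temperature can be assigned to a sample only by convention. One would like to know how this temperature varies between samples, and whether the answer depends on the approximation used to compute it.

For the Sherrington–Kirkpatrick (SK) model, Castellana and Zarinelli [1] proposed the temperature at which the paramagnetic state is least stable. They computed the stability matrix in the Thouless–Anderson–Palmer (TAP) approximation [2], which is the second order of the Plefka expansion [3,4], and then resummed loops of all lengths heuristically. They concluded that the pseudo-critical temperature has Tracy–Widom (TW) fluctuations of size $N^{-2/3}$. With other definitions, Billoire et al. [5] measured a width $N^{-1/3}$. They also objected that the stability curve of [1] is almost flat on the scale $N^{-2/3}$.

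Existing results do not decide whether the higher orders preserve the TW law. The Plefka diagrams have been analyzed at fixed order in [6], and loop sums of fixed or slowly growing length in [7,8]. At fixed $\beta<1$, the correlation matrix is bounded [9] and lies within $o(1)$ of the inverse TAP Hessian in operator norm [10]. At $\beta=1$, Du and Huang obtained the limit laws of the free energy and the overlap [11,12]. The present question concerns the temperature derivative of one eigenvalue near $\beta=1$, to precision $o(N^{-2/3})$.

We compute this derivative for Gaussian couplings in zero field, keeping all diagrams up to an order $L\le N^{1/5-\delta}$. The law of [1] is correct for $L=o(N^{1/6})$. In the rest of this range it fails, because long loops add an independent Gaussian term of size $L^2/N$.

Several of our tools are borrowed. Expansions in loops and self-avoiding paths come from [7,10], and their relation to Chebyshev polynomials appears in [8,13]. We count graphs by contracting their long lines, as in [13]. Spiked matrices, and Gaussian vectors whose covariance is a resolvent, are used for the critical model in [11,12]. The central limit theorem is proved by Gaussian integration by parts, as in [14].

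## II. The model

Let $W$ be an $N\times N$ GOE matrix, with $\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. The spins $S_i=\pm1$ have Boltzmann weight $\exp(\beta\sum_{i<j}W_{ij}S_iS_j)$. The diagonal of $W$ does not enter this weight. Put $\Sigma_{ij}=\langle S_iS_j\rangle$.

The Plefka expansion is the Taylor series in $\beta$ of the Legendre transform of the log-partition function with respect to the local fields. The Hessian of this transform at zero magnetization is the inverse susceptibility $\Gamma=\Sigma^{-1}$.

Let $H_L(\beta)$ be the Taylor polynomial of $\Gamma$ of degree $L$ at $\beta=0$, so that $H_2$ is the TAP Hessian. Let $\lambda_L(\beta)$ be the lowest eigenvalue of $H_L(\beta)$. Following [1], we define the pseudo-critical inverse temperature at order $L$ by

$$\beta_L=\text{the smallest minimizer of }\lambda_L\text{ on }[0,1+1/L].$$

The upper endpoint keeps $\beta^L$ bounded. Throughout, $\delta>0$ is fixed and $L=L(N)$ satisfies

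$$2\le L\le N^{1/5-\delta}.\tag{1}$$

We use the scales and discs

$$\eta=N^{-2/3},\qquad \kappa=L^{1/2}N^{-1/6}\le N^{-1/15},\qquad \omega=N^{-1/100},$$

$$\mathcal D=\{|\beta|\le1+2/L\},\qquad \mathcal D_1=\{|\beta-1|\le3/(2L)\}.$$

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\epsilon>0$ the bound $|X|\le N^\epsilon Y$ holds with probability tending to one. The bound is meant simultaneously for all free indices and, unless stated otherwise, all $\beta\in\mathcal D$.

By Bernstein's inequality, a matrix polynomial of degree at most $2L$ is bounded on $\mathcal D$ by twice its maximum over $O(L)$ equally spaced boundary points. Uniformity in $\beta$ therefore follows from a union bound wherever we argue at fixed $\beta$.

Let $\mu_1>\dots>\mu_N$ be the eigenvalues of $W$, with unit eigenvectors $u_k$. We use three standard facts.

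**(G1)** If $\gamma_k$ are the quantiles of the semicircle law $\rho$, then $|\mu_k-\gamma_k|\prec N^{-2/3}\min(k,N+1-k)^{-1/3}$. The eigenvalue counting function differs from its semicircle value by $O_\prec(1)$ [15].

**(G2)** The variable $\xi_N=N^{2/3}(\mu_1-2)$ converges to the GOE Tracy–Widom law. The gap $N^{2/3}(\mu_1-\mu_2)$ converges in law to an almost surely positive variable [16,17].

**(G3)** The eigenvectors are Haar distributed and independent of the eigenvalues. A function on $SO(N)$ that is $\Lambda$-Lipschitz in Frobenius norm differs from its mean by $O_\prec(\Lambda N^{-1/2})$ [18]. For a fixed matrix $Y$ and a uniform unit vector $w$, the Hanson–Wright inequality gives $w^TYw=N^{-1}\operatorname{tr}Y+O_\prec(\|Y\|_F/N)$.

The exceptional probabilities in (G1) and (G3) are smaller than any power of $N$. From (G1) and (G2),

$$(k/N)^{2/3}\prec\mu_1-\mu_k\qquad(k\ge2).\tag{2}$$

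Perturbations will be measured in the norm

$$\|Y\|_K=\|K^{-1/2}YK^{-1/2}\|,\qquad K=(\mu_1+\eta)I-W.$$

Section III reduces $H_L$ to three families of loops. Section IV computes their effect on $\lambda_L$, and Section V derives the law of $\beta_L$. Section VI discusses the result. The technical estimates are proved in the appendices.

## III. The inverse susceptibility up to order $L$

Regard $\Gamma$ as a function of the edge variables $J_e=\beta W_e$, and write

$$\Gamma_{ij}=\delta_{ij}+\sum_{m\ne0}c_{ij}(m)\prod_eJ_e^{m_e}.$$

A *diagram* is a multigraph $m$ with two *terminals* $i,j$, which may coincide. Put $\deg v=\sum_{e\ni v}m_e$. Call $v$ *thick* if $\sum_{e\ni v}\lceil m_e/2\rceil\ge3$.

**Lemma 1** (Appendix A). *Every diagram with $c_{ij}(m)\ne0$ satisfies (a)–(c).*

*(a) Its support contains $i,j$ and is a single edge or a 2-connected graph. Only terminals can have odd degree.*

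*(b) If a terminal has exactly two neighbours, the terminals are equal or adjacent.*

*(c) If its support is 2-connected, then*

$$|c_{ij}(m)|\le\prod_{v\ \mathrm{thick\ or\ terminal}}(C\deg v)^{\deg v}.\tag{3}$$

*(d) The diagrams supported on an edge $e$ sum to the $2\times2$ block $\Gamma_e$ with diagonal entries $\sinh^2J_e$ and off-diagonal entries $-\sinh J_e\cosh J_e$. Those whose support is a cycle $\mathcal C$ sum to*

$$\frac{2w_{\mathcal C}}{1-w_{\mathcal C}}\Big(I_{\mathcal C}+\sum_{e\in\mathcal C}\Gamma_e\Big),\qquad w_{\mathcal C}=\prod_{e\in\mathcal C}\tanh J_e,$$

*where $I_{\mathcal C}$ is the identity on the vertices of $\mathcal C$.*

Give a walk the weight $\prod_eW_e$. Let $(P_n)_{ij}$ be the total weight of the self-avoiding walks of length $n$ from $i$ to $j$. For $n\ge3$, let $\ell_n$ be the diagonal matrix whose $i$th entry is the total weight of the closed walks from $i$ with $n$ steps and $n$ distinct vertices. Define $\ell_n^{(2)}$ in the same way with squared weights. Let $M_{ij}=W_{ij}^2$, and write $\circ$ for the entrywise product.

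By Lemma 1,

$$\begin{aligned}H_L={}&I-\beta W+\beta\operatorname{diag}W+\beta^2\operatorname{diag}(W^2)+\sum_{n=3}^L\beta^n\ell_n\\&-2\sum_{n=2}^{L-2}\beta^{n+2}M\circ P_n+\sum_{3\le n\le L/2}\beta^{2n}\ell_n^{(2)}+\mathcal R_1+O_\prec(1/N),\end{aligned}\tag{4}$$

with the error in operator norm.

The three sums are the cycles with no edge, one edge, or all edges doubled. The matrix $\mathcal R_1$ collects all other 2-connected diagrams of order at most $L$. Each of these either is not a cycle or has an edge of multiplicity at least three, so it has at least two thick vertices.

The error in (4) contains $\beta^2W_{ii}^2$ and the single-edge terms of order at least three. The cubic term is $O(1/N)$ times a Wigner matrix of bounded norm. The higher terms have absolute row sums $O_\prec(1/N)$.

We now compare the loops with rotation-covariant matrices. Let colons denote Wick ordering with respect to the GOE, and set

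$$Q_n={:}W^n{:},\qquad F=\sum_{n=1}^L\beta^nQ_n,\qquad F_-=\sum_{n=1}^{L-2}\beta^{n+2}Q_n.$$

For orthogonal $O$ we have $Q_n(OWO^T)=OQ_n(W)O^T$. Hence $Q_n$ is diagonal in the basis $(u_k)$, and its eigenvalues depend only on the spectrum of $W$.

**Lemma 2** (Appendix B). *For $0\le n,n'\le L$:*

*(a) $\|Q_n\|\prec L$ and $u_1^TQ_nu_1=n+1+O_\prec(L^3N^{-1/2})$.*

*(b) $\operatorname{tr}Q_nQ_{n'}=N\delta_{nn'}+O_\prec(L^3)$.*

*(c) $\sum_{n=1}^L|\operatorname{tr}Q_n|\prec L^{3/2}$ and $\sum_{n=3}^L|\operatorname{tr}Q_n-\operatorname{tr}\ell_n|\prec1$.*

*(d) $\mathbb E\|Q_n\|\le CL$ and $\mathbb E\|Q_n\|_F^2\le N(1+o(1))$, uniformly in $n$.*

Put $F_0=F-N^{-1}(\operatorname{tr}F)I$ and $\Delta=\operatorname{diag}F_0$.

**Proposition 3.** *We have $H_L=(1+\beta^2+s)I-\beta W+V$, where*

$$s=\frac1N\operatorname{tr}F+\frac1N\sum_{1\le n\le L/2}\beta^{2n},\qquad V=\Delta-\frac2NF_-+\mathcal R,$$

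*and $\|\mathcal R\|_K\prec\kappa^3+N^{-1/3}$.*

*Proof.* The row sums of $M$ are $1+O_\prec(N^{-1/2})$. For $i\ne j$ we have $\sum_kM_{ik}M_{kj}=N^{-1}(1+O_\prec(N^{-1/2}))$. Since $M_{ij}\prec1/N$, both estimates survive the deletion of any $L$ summands.

Sum first over the last free vertex of a loop, and then over the others in reverse order. This gives $\ell_n^{(2)}=I/N+O_\prec(LN^{-3/2})$.

Also $Q_2=W^2-(1+1/N)I$. Thus (4) gives the stated decomposition with

$$\mathcal R=\mathcal R_1-2\mathcal R_2-\mathcal R_3+2\mathcal R_4+O_\prec(1/N),$$

where

$$(\mathcal R_2)_{ij}={:}W_{ij}^2{:}\sum_{n=2}^{L-2}\beta^{n+2}(P_n)_{ij},\qquad \mathcal R_3=\sum_{n=3}^L\beta^n(\operatorname{diag}Q_n-\ell_n),$$

$$\mathcal R_4=\frac1N\sum_{n=2}^{L-2}\beta^{n+2}(Q_n-P_n).$$

The $O_\prec(1/N)$ term has $K$-norm $O_\prec(N^{-1/3})$. Appendices C and D bound the four matrices $\mathcal R_a$. ∎

## IV. Finite-size analysis of the lowest eigenvalue

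The matrix $\Delta$ is much larger in norm than the spectral gap of $W$, so we need its entries in the eigenbasis. Write $u=u_1$ and

$$G=\sum_{k\ge2}\frac{u_ku_k^T}{\mu_1-\mu_k},\qquad \Delta_0=\Delta-\frac2NF_0.$$

**Lemma 4** (Appendix E). *We have $|u_k^T\Delta_0u_l|\prec\sqrt L/N$ and $\|\Delta_0\|_K\prec\kappa$. Moreover,*

$$u^T\Delta G\Delta u=\frac2N\sum_{n=1}^L\beta^{2n}+O_\prec(\omega L/N).\tag{5}$$

**Proposition 5.** *With probability tending to one, there is an analytic function $\Phi$ on $\mathcal D_1$ such that*

$$\lambda_L(\beta)=1+\beta^2-\beta\mu_1+\Phi(\beta)$$

*for real $\beta\in\mathcal D_1$. Uniformly on $\mathcal D_1$,*

$$N\Phi=\operatorname{tr}F+\sum_{1\le n\le L/2}\beta^{2n}+4\sum_{n=1}^L\beta^n-2\sum_{n=1}^L\beta^{2n-1}+O_\prec(\sqrt L+\omega L).\tag{6}$$

*Proof.* Write $V=\Delta_0+\frac2N(F_0-F_-)+\mathcal R$. The diagonal and off-diagonal loops nearly cancel in the middle term, because

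$$F-F_-=(1-\beta^2)\sum_{n=1}^{L-2}\beta^nQ_n+\beta^{L-1}Q_{L-1}+\beta^LQ_L.$$

On $\mathcal D_1\cup[0,1]$ the absolute values of these coefficients have a bounded sum. Lemma 2 therefore gives $\|F_0-F_-\|\prec L$ there. Together with Proposition 3 and Lemma 4, it yields on the same set

$$\|V\|_K\prec\kappa,\qquad u^TVu=\frac4N\sum_{n=1}^L\beta^n+O_\prec\Big(\frac{\sqrt L+\omega L}{N}\Big).\tag{7}$$

Let $\beta\in\mathcal D_1$, so that $|\beta|\ge1/4$, and let $|\theta|\le\kappa\eta$. By (2) and (7),

$$\|G^{1/2}(V-\theta)G^{1/2}\|\prec\kappa,\qquad \|G^{1/2}Vu\|\prec\kappa\sqrt\eta=\sqrt{L/N}.$$

Hence the compression $A_\theta$ of $\beta(\mu_1-W)+V-\theta$ to $u^\perp$ is invertible, with

$$A_\theta^{-1}=G^{1/2}\big(\beta^{-1}+O_\prec(\kappa)\big)G^{1/2}.$$

By the Schur complement formula, $\theta$ is an eigenvalue of $\beta(\mu_1-W)+V$ exactly when

$$\theta=u^TVu-u^TVA_\theta^{-1}Vu.$$

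The right side is $O_\prec(L/N)=O_\prec(\kappa^2\eta)$. By Rouché's theorem there is a unique solution $\theta(\beta)$ in the disc $|\theta|<\kappa\eta$, and it is analytic in $\beta$. For real $\beta$ it is the lowest eigenvalue, since $A_\theta$ is then positive definite. It satisfies

$$\theta=u^TVu-\beta^{-1}u^TVGVu+O_\prec(\kappa L/N).$$

Now $GF_-u=0$ and $\|G^{1/2}\mathcal Ru\|\prec\kappa^2\sqrt\eta$. We may therefore replace $V$ by $\Delta$ in the quadratic term, with the same error. Set $\Phi=s+\theta$ and use (5) and (7). ∎

## V. Finite-size fluctuations of the pseudo-critical temperature

The random part of $\Phi'(1)$ is, to leading order, a multiple of

$$Z_N=\frac1{\sigma_L}\sum_{n=1}^Ln\operatorname{tr}Q_n,\qquad \sigma_L^2=2\sum_{n=1}^Ln^3=\frac{L^2(L+1)^2}2.$$

**Theorem.** *Consider the zero-field Gaussian SK model, and let $L$ satisfy (1). Then $(\xi_N,Z_N)$ converges in law to $(\xi,Z)$, where $\xi$ has the GOE Tracy–Widom law and $Z$ is an independent standard Gaussian. Moreover,*

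$$\beta_L=1+\frac{\xi_N}{2N^{2/3}}-\frac{L^2}N\Big(\frac18+\frac{Z_N}{\sqrt8}\Big)+o_{\mathbb P}\Big(N^{-2/3}+\frac{L^2}N\Big),\tag{8}$$

*and $N^{2/3}\lambda_L(\beta_L)=-\xi_N+o_{\mathbb P}(1)$. In particular:*

1. *If $L/N^{1/6}\to0$, then $2N^{2/3}(\beta_L-1)\Rightarrow\xi$.*
2. *If $L/N^{1/6}\to a\in(0,\infty)$, then $2N^{2/3}(\beta_L-1)\Rightarrow\xi-a^2/4-a^2Z/\sqrt2$.*
3. *If $L/N^{1/6}\to\infty$, then $NL^{-2}(\beta_L-1)$ converges to a Gaussian of mean $-1/8$ and variance $1/8$.*

*Under (1), some deterministic affine rescaling of $\beta_L$ converges to the TW law if and only if $L=o(N^{1/6})$.*

*Proof.* **The joint law.** Put

$$Y=\sigma_L^{-1}\sum_{n=1}^LnQ_{n-1},\qquad Y'=\sigma_L^{-1}\sum_{n=1}^Ln^2Q_{n-1}.$$

Then $Y'$ is the gradient of $Z_N$. For Lipschitz $\phi$, Gaussian integration by parts gives

$$\mathbb E[Z_N\phi(W)]=\frac2N\mathbb E[\partial_Y\phi(W)],$$

where $\partial_Y$ is the derivative in the direction $Y$. By Lemma 2(b),(d),

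$$\frac2N\partial_YZ_N=\frac2N\operatorname{tr}YY'=1+O_\prec(L^4/N),$$

$$\mathbb E\Big|\frac2N\partial_Y\xi_N\Big|=2N^{-1/3}\mathbb E|u^TYu|\le CLN^{-1/3}\to0.$$

The first expression also tends to one in mean. Indeed, it is bounded in absolute value by

$$B=N^{-1}\big(L\|Y\|_F^2+L^{-1}\|Y'\|_F^2\big).$$

Lemma 2(b) gives $B=b_L+o_{\mathbb P}(1)$ for bounded constants $b_L$. Lemma 2(d) and the orthogonality of different Wick orders give $\mathbb EB\le b_L+o(1)$. Since $B\ge0$, it follows that $\mathbb E|B-b_L|\to0$, which gives uniform integrability.

Take $\phi=e^{itZ_N+it'\xi_N}$. The joint characteristic function then satisfies $\partial_t\varphi=-t\varphi+o(1)$, locally uniformly. Hence

$$\varphi(t,t')=e^{-t^2/2}\varphi(0,t')+o(1),$$

and (G2) gives the joint limit.

**The minimizer near $1$.** By (6) and Lemma 2(c), $\Phi\prec L^{3/2}/N$ on $\mathcal D_1$. On $[1-1/L,1+1/L]$, Cauchy's estimates give

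$$\Phi'\prec L^{5/2}/N,\qquad \Phi''\prec L^{7/2}/N.$$

Thus $\lambda_L''=2+o_{\mathbb P}(1)$ on this interval, and $\lambda_L'(1)=o_{\mathbb P}(1/L)$. The minimum on the interval is attained at

$$1-\frac{\lambda_L'(1)}{2+o_{\mathbb P}(1)},\tag{9}$$

and its value is $2-\mu_1+o_{\mathbb P}(\eta)$.

Differentiate (6), using Cauchy's estimate for the error. The three deterministic sums have total derivative $L^2/4+O(L)$ at $\beta=1$. Therefore

$$\lambda_L'(1)=-\eta\xi_N+\frac{\sigma_LZ_N+L^2/4}N+O_\prec\Big(\frac{L^{3/2}+\omega L^2}N\Big).$$

Since $L^{3/2}/N\le N^{-7/10}$, the point (9) has the expansion (8).

**The rest of the interval.** For $1/4\le\beta\le1-1/L$, (7) implies $\beta K+V\ge0$. Hence

$$\lambda_L(\beta)\ge(1-\beta)^2-O_\prec(\eta)\ge\tfrac12L^{-2}.$$

For $0\le\beta\le1/4$ we have $\|V\|=o_{\mathbb P}(1)$, so $\lambda_L(\beta)\ge1/2$. Both bounds exceed the minimum found above, with probability tending to one. Thus (9) is $\beta_L$.

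**Conclusion.** Statements 1–3 follow from (8). The limit in statement 2 has the same nonzero third cumulant as $\xi$ and a larger variance, so it is not an affine image of $\xi$. Neither is a Gaussian. If $L\ne o(N^{1/6})$, statement 2 or 3 applies along a subsequence. The convergence of types theorem then rules out a TW limit. ∎

## VI. Discussion and conclusions

Within the range (1), the theorem proves the prediction of [1] for $L=o(N^{1/6})$ and shows that this condition is necessary. For $L=N^b$ with $1/6<b<1/5$, both the law and the exponent change: the fluctuations are Gaussian of size $N^{2b-1}$.

The lowest eigenvalue itself remains TW throughout (1). The loop term $N^{-1}\operatorname{tr}F$ has size only $L/N$, but it varies on the temperature scale $1/L$. Its slope $L^2/N$ moves the minimizer while barely changing the minimum. In [1] only samples with a positive minimum are retained. In the limit this amounts to conditioning on $\xi<0$, which leaves statement 3 unchanged.

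The resummation in [1] misses this effect because its loop sums run over ordered indices. This keeps one cyclic order of each vertex set and damps long loops factorially. When every cyclic order is counted, the variance of $\operatorname{tr}\ell_n$ is asymptotically $2n$.

We prove nothing about orders beyond $N^{1/5-\delta}$ or about the untruncated series. Formally, $L^2/N$ reaches the width $N^{-1/3}$ of [5] at $L=N^{1/3}$. It would be interesting to know whether (8) holds for all $L\ll N^{1/3}$, since the truncation order would then interpolate between the exponents of [1] and [5].

## Appendix A: Proof of Lemma 1

The coefficient $c_{ij}(m)$ can be computed with all couplings outside the support of $m$ set to zero.

**(a)** The parity statement follows by flipping one spin together with its couplings. An isolated vertex has a trivial row in $\Gamma$, so both terminals lie in the support.

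Suppose the support is the union of two nonempty edge sets sharing at most one vertex $v$. Given $S_v$, the two sides are independent, and their conditional means are linear in $S_v$. The Gaussian vector with covariance $\Sigma$ therefore has the same Markov property. Its density factorizes, which gives

$$\Gamma-I=(\Gamma^{(1)}-I)+(\Gamma^{(2)}-I),$$

where $\Gamma^{(a)}$ depends only on the couplings of side $a$. No monomial uses both sides.

**(b)** If $v$ has exactly two neighbours $k,l$, the conditional mean of $S_v$ given all other spins is an odd function of $S_k,S_l$. It therefore equals $aS_k+bS_l$. Then $\Sigma(e_v-ae_k-be_l)$ is a nonzero multiple of $e_v$. So row $v$ of $\Gamma$ is supported on $\{v,k,l\}$.

**(c)** We first show that $\Gamma$ is analytic, with entries bounded by $2$, whenever the complex numbers $t_e=\tanh J_e$ satisfy $\sum_{e\ni v}|t_e|\le1/10$ for every $v$.

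Let $\Xi(A)$ be the sum of $\prod t_e$ over the even subgraphs on a vertex set $A$. We claim that $|\Xi(A\setminus v)|\le2|\Xi(A)|$. Split off the component containing $v$, which is traced by a closed walk from $v$. By induction on $|A|$,

$$\Big|\frac{\Xi(A)}{\Xi(A\setminus v)}-1\Big|\le\sum_{n\ge1}2^n10^{-n}=\frac14,$$

which proves the claim. In the numerator of $\Sigma_{ij}$, the component containing $i,j$ is traced by a walk from $i$ to $j$. Hence

$$\sum_{j\ne i}|\Sigma_{ij}|\le\sum_{n\ge1}2^{n+1}10^{-n}=\frac12,$$

and the bound on $\Gamma$ follows.

A vertex that is neither thick nor terminal has two edges of equal multiplicity, either $1$ or $2$. Such vertices form the interiors of chains $v_0,\dots,v_h$. If $h\ge4$, sum over the spins $v_2,\dots,v_{h-2}$. This replaces the inner edges by one coupling $J^*$, with $\tanh J^*=\prod\tanh J_e$.

The new inverse correlation matrix is a Schur complement of $\Gamma$. By the proof of (b), its $(i,j)$ entry is unchanged. Also $J^*=\prod J_e$ modulo the cubes $J_e^3$. Thus $c_{ij}(m)$ equals the coefficient of a diagram whose chains have at most three edges.

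Apply Cauchy's estimate to that diagram, with radii $1/(20\deg v\deg v')$ for $e=vv'$. The result is at most $2\prod_v(C\deg v)^{\deg v}$. The remaining interior vertices have degree at most four, and their total degree is at most twice that of the thick and terminal vertices. This proves (3).

**(d)** The edge formula is the inversion of a $2\times2$ matrix. On a cycle, $\Sigma_{ij}=(p+p')/(1+w_{\mathcal C})$, where $p,p'$ are the products of $t_e$ along the two arcs from $i$ to $j$. Periodizing the Green function of a chain shows that $I_{\mathcal C}+\sum\Gamma_e$ has inverse $(p+p')/(1-w_{\mathcal C})$. So on the cycle

$$\Gamma=\frac{1+w_{\mathcal C}}{1-w_{\mathcal C}}\Big(I_{\mathcal C}+\sum_e\Gamma_e\Big).$$

Subtracting the identity and the single-edge terms gives (d). ∎

## Appendix B: Proof of Lemma 2

A Wick product of $n$ entries of $W$ with contracted indices is described by a perfect matching $\pi$ of the $2n$ index slots. A matrix-valued product has two further, external slots. Denote the product by $p_\pi$. Wick's theorem gives

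$$\mathbb E\langle p_\pi,p_{\pi'}\rangle=N^{-n}\sum_hN^{\operatorname{cyc}(\pi,h\pi')}.$$

Here $h$ runs over the $2^nn!$ ways to permute and transpose the factors, and $\operatorname{cyc}$ counts the cycles formed by two matchings. For matchings with $r$ pairs,

$$\sum_{\pi''}N^{\operatorname{cyc}(\pi,\pi'')}=N(N+2)\cdots(N+2r-2)\le N^re^{r^2/N}.$$

The stabilizers of $W^n$, $\operatorname{tr}W^n$ and $\operatorname{tr}(W^j)W^{n-j}$ have sizes $1$, $2n$ and $2j$. Different values of $j$ give different orbits. Consequently

$$\mathbb E\|Q_n\|_F^2\le Ne^{(n+1)^2/N},\qquad \mathbb E(\operatorname{tr}Q_n)^2\le2ne^{n^2/N},$$

$$\mathbb E\Big\|\sum_{j=1}^n{:}\operatorname{tr}(W^j)W^{n-j}{:}\Big\|_F^2\le Cn^2N.$$

The variable $\operatorname{tr}\ell_n$ has variance $2n\prod_{j<n}(1-j/N)$ and is orthogonal to $\operatorname{tr}Q_n-\operatorname{tr}\ell_n$. The latter therefore has second moment $O(n^3/N)$. Markov's inequality and $L^5\le N$ give (c).

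The Wick recursion reads $Q_{n+1}=WQ_n-Q_{n-1}-T_n$, where

$$T_n=\frac nNQ_{n-1}+\frac1N\sum_{j=1}^{n-1}{:}\operatorname{tr}(W^j)W^{n-1-j}{:},\qquad \mathbb E\|T_n\|_F^2\le\frac{CL^2}N.$$

With $U_n(2\cos\vartheta)=\sin((n+1)\vartheta)/\sin\vartheta$, its solution is

$$Q_n=U_n(W)-\sum_{j=1}^{n-1}U_{n-1-j}(W)T_j.$$

Except with probability $O(N^{-10})$, the spectrum of $W$ lies in $[-2-L^{-2},2+L^{-2}]$. On this interval $|U_n|\le CL$ and $|U_n'|\le CL^3$. Hence

$$\|Q_n-U_n(W)\|_F\le CL\sum_{j<L}\|T_j\|_F\prec L^3N^{-1/2}.\tag{10}$$

This proves (a), since $U_n(2)=n+1$. Taking expectations, and using Cauchy–Schwarz on the exceptional event, completes (d).

The $U_n$ are orthonormal for $\rho$, and $U_nU_{n'}$ has total variation $O(L^3)$ on the interval above. By (G1),

$$\operatorname{tr}U_n(W)U_{n'}(W)=N\delta_{nn'}+O_\prec(L^3).$$

Together with (10), this gives (b). ∎

## Appendix C: Moments of the remaining diagrams

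Let $x$ be a standard Gaussian vector and $W^0$ an independent GOE matrix. For $|\tau-1|\le1/L$, let $\mathbb P_\tau$ be the law of $(W,x)$ when

$$W=W^0+\tau xx^T/N.$$

The matrices $\mathcal R_a$ are the same polynomials in $W$ as before.

**Lemma 6.** *Let $X$ be $x^T\mathcal R_ax$ for $a=1,2,4$, or $x^T\mathcal R_3x-\operatorname{tr}\mathcal R_3$. There are $C,c>0$, depending only on $\delta$, such that for $\beta\in\mathcal D$ and even $2\le q\le N^c$,*

$$\mathbb E_\tau|X|^q\le(q^C\kappa^3)^q.$$

### 1. Reduction to four classes

We split $\mathcal R_1$ into two parts and treat the following classes separately.

- **Class I:** diagrams of $\mathcal R_1$ with a thick terminal.
- **Class II:** diagrams of $\mathcal R_1$ with no thick terminal.
- **Class III:** diagrams of $\mathcal R_2$. These are Wick-ordered cycles with one doubled edge, whose ends are the terminals.
- **Class IV:** diagrams of $\mathcal R_3$. These are Wick-ordered closed walks from $i$ that repeat a vertex, and so have a vertex of degree at least four.

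The terminals carry the factor $x_ix_j$ in Classes I–III and $x_i^2-1$ in Class IV. In Classes III and IV we call a vertex thick if its degree is at least three. Self-loops count twice in all degrees.

Since $|\beta|^n\le e^2$, all coefficients satisfy (3). In Class IV this holds because a walk with a given multigraph has a choice only at $i$ and at thick vertices.

The case of $\mathcal R_4$ reduces to Class IV. Write $A\succeq B$ if $A-B$ has nonnegative Hermite coefficients in $(W^0,x)$. Polynomials with such coefficients are closed under multiplication and have nonnegative means.

Close a walk of $\mathcal R_4$, with monomial $W^m$, by the edge $ji$. This maps the walks of $\mathcal R_4$ injectively to those of $\mathcal R_3$. Since $(x_i^2-1)x_i=(x_i^3-3x_i)+2x_i$,

$$(x_i^2-1)\,{:}W_{ij}W^m{:}\ \succeq\ \frac\tau N(x_i^2-1)x_ix_j\,{:}W^m{:}\ \succeq\ \frac{2\tau}Nx_ix_j\,{:}W^m{:}\ \succeq\ 0.$$

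As $2\tau\ge1$, the $q$th moment for $\mathcal R_4$ is at most $e^{2q}$ times that for Class IV at $\beta=1$.

### 2. Coloured multigraphs

Expand $\mathbb E_\tau|X|^q$ over $q$ diagrams, indexed by $\alpha$. In each factor $W_e$ choose either $W^0_e$ or the rank-one term. Then pair the factors $W^0_e$ by Wick's theorem. In Classes III and IV, two factors of the same diagram cannot be paired.

Draw an edge of colour $\{\alpha,\alpha'\}$ for each pair. Draw an edge of colour $\{\alpha,*\}$ for each rank-one factor. The resulting multigraph $\mathcal U$ has at most $qL$ edges, and each carries a factor $1/N$. Together with its colours and terminals, $\mathcal U$ determines the $q$ diagrams.

Let $\nu_e$ be the multiplicities and $d_v$ the degrees of $\mathcal U$. Let $a_v\le d_v$ count the half-edges at $v$ whose colour contains $*$. Then

$$2d_v=\sum_\alpha\deg_\alpha v+a_v.\tag{11}$$

We have $\nu_e\ge\lceil m_e^\alpha/2\rceil$ in all classes, and $\nu_e\ge m_e^\alpha$ in Classes III and IV. Hence $d_v\ge2$ everywhere, and $d_v\ge3$ at a vertex that is thick in some diagram.

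Call $v$ *special* if it is a terminal or if $d_v\ge3$. Every component contains a special vertex. The edges therefore split into *lines*, which join special vertices through nonspecial ones.

The colour is constant along a line. Indeed, each symbol occurs an even number of times at a nonspecial vertex. The only possible change is thus from $\{\alpha,\alpha\}$ to $\{\alpha',\alpha'\}$. This is excluded by 2-connectedness in Classes I and II, and by Wick ordering in Classes III and IV.

Let $n_0$ be the number of special vertices and $k$ the number of lines. Let $k_1$ count the lines of length one, and put $k'=k-k_1$. The number of edges minus the number of vertices is

$$D=\tfrac12\sum_v(d_v-2)=k-n_0.$$

### 3. Two inequalities

We claim that every nonzero term satisfies

$$D\ge q/2,\qquad k'\le5D-q.\tag{12}$$

For the second inequality we use the identity

$$5D-k'=k_1+\sum_{v\ \mathrm{special}}(2d_v-5).\tag{13}$$

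Each special vertex with $d_v=2$ contributes $-1$ to the sum. All other contributions are positive.

*Classes I and III.* Let each diagram mark two of its thick vertices, and let $r_v$ count the marks at $v$. At a marked vertex, (11) gives $d_v\ge\max(3,3r_v/2)$. Hence

$$d_v-2\ge r_v/2,\qquad 2d_v-5\ge r_v/2.$$

As $\sum r_v=2q$, we get $D\ge q/2$, and the marked vertices contribute at least $q$ to (13).

By Lemma 1(b), a special vertex with $d_v=2$ is adjacent to a thick terminal. It therefore has a line of length one leading to a vertex of degree at least three. These lines are distinct, so $k_1$ compensates all the negative terms.

*Class II.* Mark vertices in the same way, which again gives $D\ge q/2$. Thick vertices now have even degree, hence degree at least four. So $d_v\ge\max(3,2r_v)$ and $2d_v-5\ge r_v$ at marked vertices. They contribute at least $2q$ to (13).

The two terminals of each diagram are equal or adjacent. The terminals and the lines of length one between them thus form a graph with at most $q$ components. There are therefore at most $k_1+q$ terminals, and (13) is at least $q$.

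*Class IV.* Let each diagram mark one vertex of degree at least four. At a marked vertex, $d_v\ge\max(4,2r_v+a_v/2)$. So $d_v-2\ge r_v$, and $D\ge q/2$. Moreover, whenever $d_v\ge3$,

$$2d_v-5\ge\tfrac32r_v+\tfrac14a_v.\tag{14}$$

For $r_v=0$ or $1$, this follows from $a_v\le d_v$ together with $d_v\ge3$ or $d_v\ge4$ respectively. For $r_v\ge2$ it follows from $2d_v\ge4r_v+a_v$.

A special vertex $v$ with $d_v=2$ is of one of two kinds.

- Only one diagram $\alpha$ visits $v$. Then $v$ is its terminal, and both half-edges at $v$ have colour $\{\alpha,*\}$. Follow the two lines from $v$. An endpoint of degree two would also be visited only by $\alpha$, so it would be $v$ itself. Then $\alpha$ would have no vertex of degree four, which is impossible. Both lines therefore end in starred half-edges at vertices of degree at least three.
- Two diagrams visit $v$, and $a_v=0$. Since $\mathbb E(x_v^2-1)=0$, the vertex must be the terminal of both.

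Let $n_1,n_2$ count the vertices of the two kinds, so that $n_1+2n_2\le q$. The $2n_1$ starred half-edges found above are distinct. By (13) and (14),

$$5D-k'\ge\tfrac32q+\tfrac12n_1-n_1-n_2\ge q.$$

This proves (12).

### 4. Counting

Fix $D$. We have $q\le2D$ and $D\le qL$. Also $n_0\le2D+2q\le6D$, so $k\le7D$. Factors $C^D$ and $D^{Cq}$ are at most $q^{C'D}$, because $D^q\le q!\,e^D$. We absorb them, and the sums over $n_0$ and $k'$, into $q^{CD}$.

*Vertex weights.* The Gaussian moment of $x_v$ at a nonspecial vertex equals one. At a special vertex it is at most $(a_v+t_v)^{a_v+t_v}$, where $t_v$ counts the terminals at $v$ and $\sum t_v=2q$. By (3) and (11), the coefficients and these moments together contribute at most

$$q^{CD}\prod_{v\ \mathrm{special}}d_v^{2d_v}\le q^{CD}\prod_{v\ \mathrm{special}}d_v^4(2k)^{2(d_v-2)}\le q^{C'D}D^{4D}.$$

The powers of $\tau$ and the factors $2$ from self-loops contribute at most $C^D$.

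*Line lengths.* The lengths can be chosen in at most

$$2^k\frac{(qL)^{k'}}{k'!}\le C^D(qL/D)^{k'}\le q^{CD}(L/D)^{5D-q}$$

ways, by (12).

*Other choices.* Choose the set of special vertices, their degrees, a pairing of their $2k$ numbered half-edges, the line colours and the terminals. The number of choices is at most

$$\frac{N^{n_0}}{n_0!}\,4^k(2k)^k(q+1)^{2k}n_0^{2q}\le N^{n_0}q^{CD}D^D.$$

Each nonspecial vertex has at most $N$ labels. With the edge weights, the total power of $N$ is $N^{-D}$.

*Multiplicities.* Let $\Pi=\prod\nu_e!$, taken over edges with two special ends. On an edge $e$ there are at most $8^{\nu_e}\nu_e!$ ways to select the rank-one factors and pair the rest. When $\nu_e=1$, the colour leaves only one way. At most $k$ edges outside $\Pi$ have $\nu_e>1$, and these have $\nu_e=2$. So a given coloured multigraph arises from at most $C^k\Pi$ terms.

On the other hand, renumbering the half-edges shows that our enumeration lists this multigraph at least $2^{-k}\Pi^{-1}\prod_{v\ \mathrm{special}}d_v!$ times. This number is at least $2^{-k}\Pi$. Multiplicities therefore cost only $C^D$.

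Multiplying the bounds gives

$$\mathbb E_\tau|X|^q\le\sum_{D\ge q/2}q^{CD}N^{-D}D^{5D}(L/D)^{5D-q}\le L^{-q}\sum_{D\ge q/2}\Big(\frac{q^{C'}L^5}N\Big)^D.$$

By (1), the ratio of this series is at most $1/2$ when $q\le N^c$ and $c$ is small. The right side is then at most $2(q^{C'}L^3/N)^{q/2}$. Since $\kappa^6=L^3/N$, the lemma follows. ∎

## Appendix D: From the spiked matrix to the spectral edge

Let $R$ be one of the $\mathcal R_a$. Put $b=\operatorname{tr}\mathcal R_3$ if $a=3$, and $b=0$ otherwise. Lemma 2(c) gives $b\prec1$. We prove that $\|R\|_K\prec\kappa^3+N^{-1/3}$.

Fix a small $\epsilon>0$, and put $z=2+N^{-2/3+\epsilon}$ and $G_z=(z-W)^{-1}$. Let $\Omega$ be the event on which (G1) holds with the factor $N^{\epsilon/2}$. On $\Omega$, comparison with the semicircle law gives

$$N^{-1}\operatorname{tr}G_z=1+O(N^{-1/3+\epsilon}),\qquad \operatorname{tr}G_z^2=O(N^{4/3}),$$

$$\log\det(z-W)=N\big(\tfrac12+z-2\big)+O(N^{2\epsilon}).$$

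Given $W\in\Omega$, draw a centred Gaussian vector $g$ with covariance $G_z$, and put $r=|g|^2/N$. By Chebyshev's inequality,

$$|r-1|\le N^{-1/3+2\epsilon}\tag{15}$$

with conditional probability $1-o(1)$.

Let $\tau$ be $r$ rounded to a multiple of $1/N$. Under (15) it takes at most $N$ values, all satisfying $|\tau-1|\le1/L$. For each value, we compare the density of $(W,g)$ with that of $(W,\sqrt\tau x)$ under $\mathbb P_\tau$.

The GOE density $p$ satisfies

$$p(W)e^{g^TWg/2}=p(W-gg^T/N)e^{Nr^2/4}.$$

The logarithm of the ratio of the two densities is therefore

$$\begin{aligned}&\tfrac12\log\det(z-W)+\tfrac N2\big(\tfrac12r^2-zr+\log\tau+r/\tau\big)\\&\quad=\tfrac N2\big(\tfrac32+\tfrac12r^2-2r+\log r+(z-2)(1-r)\big)+O(N^{2\epsilon}).\end{aligned}$$

The first four terms in the last bracket sum to $O(|r-1|^3)$. Under (15), the ratio is thus at most $\exp(CN^{6\epsilon})$.

Apply Lemma 6 and Markov's inequality with $q$ of order $N^{7\epsilon}$, and sum over $\tau$. The probability that $\Omega$ and (15) hold and

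$$|g^TRg-\tau b|>N^{C\epsilon}\kappa^3$$

is at most $\exp(-N^{6\epsilon})$. So outside a set of $W\in\Omega$ of probability $O(N^{-10})$,

$$|g^T(R-bI/N)g|\le N^{C\epsilon}\kappa^3+|b|/N\tag{16}$$

with conditional probability $1-o(1)$.

The left side of (16) is the modulus of a quadratic form in a standard Gaussian vector, with symmetric matrix $Y=G_z^{1/2}(R-bI/N)G_z^{1/2}$. Its second moment is at least $2\|Y\|_F^2$. Its fourth moment is at most a constant times the square of its second moment. By the Paley–Zygmund inequality, it is at least $\|Y\|_F$ with probability bounded below by an absolute constant. Hence $\|Y\|_F$ obeys the bound in (16).

On $\Omega$ we have $K^{-1}\le CN^\epsilon G_z$. Also $\|bI/N\|_K\prec N^{-1/3}$. Since $\epsilon$ is arbitrary, the claim follows. ∎

## Appendix E: Proof of Lemma 4

Condition on the spectrum and write $F_0=\sum_jf_ju_ju_j^T$. By Lemma 2,

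$$\sum_jf_j=0,\qquad \max_j|f_j|\prec L^2,\qquad \sum_j|f_j|^2\prec NL,$$

$$\sum_jf_j^2=N\sum_{n=1}^L\beta^{2n}+O_\prec(L^5).\tag{17}$$

Applying (G3) to each diagonal entry gives $\|\Delta\|\prec\sqrt{L/N}$. The same bound holds for $\Delta_0$.

**Entries.** Condition also on $u_k,u_l$, and let $Y$ be the diagonal matrix with entries $u_k(i)u_l(i)$. Then

$$u_k^T\Delta u_l=\sum_jf_j\,u_j^TYu_j,\qquad \|Y\|\prec1/N,\qquad \operatorname{tr}Y=\delta_{kl}.$$

Since $\sum_iu_k(i)^3u_l(i)=3\delta_{kl}/N+O_\prec(N^{-3/2})$, the terms $j\in\{k,l\}$ give $3f_k\delta_{kl}/N+O_\prec(L^2N^{-3/2})$.

The other terms have conditional mean $-f_k\delta_{kl}/N+O_\prec(L^2N^{-2})$. Their sum is a $2\|Y\|\|F_0\|_F$-Lipschitz function of the remaining eigenvectors. By (G3) it fluctuates by $O_\prec(\sqrt L/N)$. This proves the entrywise bound.

**Weighted norm.** Split the spectrum of $K$ into $O(\log N)$ dyadic intervals $[t,2t)$ with $t\ge\eta$. Each contains $O_\prec(Nt^{3/2})$ eigenvalues. Bound a block of $\Delta_0$ either by its Frobenius norm or by $\|\Delta_0\|$. The $(t,t')$ block of $K^{-1/2}\Delta_0K^{-1/2}$ then has norm

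$$O_\prec\Big(\sqrt L\,\min\big\{(tt')^{1/4},(Ntt')^{-1/2}\big\}\Big)=O_\prec(\kappa).$$

Summing over the blocks gives $\|\Delta_0\|_K\prec\kappa$.

**The quadratic term.** By (2) and the entrywise bound, the indices $k\le\omega^3N$ contribute $O_\prec(\omega L/N)$ to (5). Let $G_b$ be the part of $G$ with $k>\omega^3N$. Since $\int(2-\mu)^{-1}\rho(d\mu)=1$, (G1) and (G3) give

$$\|G_b\|\prec\omega^{-2},\qquad (G_b)_{ii}=1+O_\prec(\omega).$$

To decouple $u$ from $\Delta$, take an independent uniform unit vector $w$. Put $h=(u-w)/|u-w|$ and $O=I-2hh^T$, so that $Ou=w$. The frame $(Ou_k)$ has a rotation-invariant law, so it is again Haar distributed. It therefore suffices to estimate

$$w^T\widetilde\Delta\,OG_bO\,\widetilde\Delta w,\qquad \widetilde\Delta=\operatorname{diag}(OF_0O).\tag{18}$$

The entries of $h$ are $O_\prec(N^{-1/2})$, and those of $F_0h$ are $O_\prec(L^2N^{-1/2})$. Hence $\|\widetilde\Delta-\Delta\|\prec L^2/N$. Since $\Delta$ is traceless and $w$ is independent of $(\Delta,u)$, we also have $h^T\Delta w\prec\sqrt L/N$. Thus

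$$\|O\widetilde\Delta w-\Delta w\|\prec L^2/N\le N^{-1/5}\sqrt{L/N}.$$

Applying (G3) to $w$, we find that (18) equals

$$\frac1N\sum_i\Delta_{ii}^2(G_b)_{ii}+O_\prec(\omega L/N)=\frac1N\operatorname{tr}\Delta^2+O_\prec(\omega L/N).$$

For real $f_j$, the norm $\|\Delta\|_F$ is a $2\max|f_j|$-Lipschitz function of the eigenvectors. Its mean square is $2\sum f_j^2/(N+2)$. By (G3),

$$\operatorname{tr}\Delta^2=\frac2N\sum_jf_j^2+O_\prec(L^{5/2}N^{-1/2}).$$

Polarization extends this to complex $f_j$. With (17), this proves (5). ∎
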